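# On Truncated Semidefinite Least Squares and the Ranking of Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anjos and Vieira attach weights to the clauses of an unsatisfiable formula on $n$ variables by solving a semidefinite least squares problem over matrices of order $2^n$. Necessary clauses outweigh unnecessary ones, and clauses outside every minimal unsatisfiable subformula (MUS) have weight zero. This paper studies how far these two properties survive when the matrices are truncated to level $d$ of the Lasserre hierarchy. For clauses of bounded length, known results imply that level $n/2+O(1)$ leaves the weights unchanged. We prove two lower bounds. First, for all $0<\varepsilon<1$ and $a>0$, we construct formulas with clauses of length at most a constant $k=k(\varepsilon,a)$ that are refuted at level $k$. In each of them, at every level from $k$ to $n/2-n^{\varepsilon}$, a clause lying in no MUS outweighs by a factor $n^a$ every clause that lies in one, necessary clauses included. Second, for every $d\ge 9$ we construct a 2-CNF formula on $2d+19$ variables in which a clause lying in no MUS has positive weight at level $d$. Both properties can therefore fail even when a fraction $1/2-o(1)$ of the $2^n$ rows is kept.

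## 1 Introduction

When a propositional formula in conjunctive normal form (CNF) is unsatisfiable, one often wants to know which clauses are responsible. The usual explanation is a minimal unsatisfiable subformula (MUS). Kullmann, Lynce and Marques-Silva [12] classified clauses by their role in such explanations. A clause is *necessary* if deleting it makes the formula satisfiable, or equivalently if it lies in every MUS. At the other extreme are the clauses that lie in no MUS.

Semidefinite programming (SDP) has been applied to satisfiability (SAT) at least since the work of de Klerk, van Maaren and Warners [5]; see also [3, 20]. Lasserre's hierarchy [14] gives a sequence of SDP relaxations. Level $d$ uses a matrix indexed by the sets of at most $d$ variables, and level $n$ is exact.

Anjos and Vieira [4] connected these subjects. They solve a semidefinite least squares (SLS) problem at level $n$ and derive a weight for each clause from its residual. Their Theorems 5.1, 5.2 and 5.3 give the following properties for unsatisfiable formulas:

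- **(P1)** Every necessary clause is strictly heavier than every unnecessary clause.
- **(P2)** In a minimal unsatisfiable formula, all weights are equal.
- **(P3)** Every clause that lies in no MUS has weight zero.

Their matrices have order $2^n$, and they leave the design of a practical algorithm for future work. The natural first step is to use a lower level. One could hope that a level that refutes the formula also ranks its clauses correctly, even if the values of the weights change.

Earlier lower bounds do not decide this. Grigoriev [8] gave formulas that need linear level to be refuted, but below that level they have no nonzero weights to compare. Laurent [15] showed that about $n/2$ levels are needed to compute the optimal value of MAX-CUT; see [7, 13] for related bounds and [6, 19] for the matching upper bounds. Her instance is symmetric, so its clauses have equal weights at every level (Example 3.1). The lower bounds on general SDP relaxations in [10, 16] also concern optimal values, and those in [9, 18] concern the coefficients of proofs from polynomial constraints.

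This paper shows that (P1) and (P3) can fail until the hierarchy is almost exact. Our main result, Theorem 5.1, gives formulas of bounded clause length that are refuted at a constant level. At all levels from that constant up to $n/2-n^\varepsilon$, one clause outside every MUS outweighs all the clauses of all the MUSs by any prescribed polynomial factor. The clause length depends on $\varepsilon$ and on the degree of the polynomial. Theorem 6.1 shows that (P3) can fail at level $(n-19)/2$ even for 2-CNF formulas. For comparison, level $\lceil (n+k-1)/2\rceil$ gives the exact weights when clauses have length at most $k$. We prove no lower bound for (P2).

The paper is organized as follows. Section 1.1 defines the truncated problem, and Section 2 describes the weights as an optimal certificate of infeasibility. Sections 3 and 4 present two building blocks, the knapsack functional and products of implication chains. Section 5 proves the main result, Section 6 treats 2-CNF formulas, and Section 7 lists open questions.

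### 1.1 The Truncated SDP Formulation of SAT

Variables take the values 0 and 1, and $\bar x=1-x$. We identify a polynomial with the function it defines on the cube, so degree means multilinear degree. A *conjunction* is a product of literals. For a clause $C$ of length $|C|$, let $v_C$ be the conjunction that equals 1 exactly when $C$ is false. A $k$-CNF formula is a set of clauses of length at most $k$. We write $\chi_I=\prod_{i\in I}(2x_i-1)$.

**Definition 1.1.** A *pseudo-expectation of level $d$* is a linear functional $L$ on the polynomials of degree at most $2d$ such that $L(1)=1$ and $L(P^2)\ge0$ whenever $\deg P\le d$.

Equivalently, the matrix $Y_{I,J}=L(\chi_I\chi_J)$, with $|I|,|J|\le d$, is positive semidefinite with unit diagonal. These functionals form a compact convex set that contains the expectations of all probability distributions on assignments. For $d=n$, the matrices $Y$ form the set $\Omega_n$ of [4]. A pseudo-expectation extends to new variables, at the same level, if each new variable is set to a constant or to an old literal.

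**Definition 1.2.** Let $F$ be a $k$-CNF formula and $d\ge k$. The residual vector of $L$ has entries $r_C(L)=2^{|C|}L(v_C)$ for $C\in F$. The truncated SLS problem is

$$\min\{\|r(L)\|^2 : L \text{ is a pseudo-expectation of level } d\}.$$

If $r^*$ is its optimal residual vector, the *weight of $C$ at level $d$* is $w_d(C)=2^{|C|}r^*_C$. Level $d$ *refutes* $F$ if $r^*\ne0$.

The weights of [4] are $w_n$. The vector $r^*$ is the point of least norm in a compact convex set. It is therefore unique and invariant under the symmetries of $F$, and

$$\langle r^*,r(L)\rangle\ge\|r^*\|^2\quad\text{for every } L \text{ of level } d. \tag{1}$$

**Lemma 1.1.** *Let $L$ have level $d$.*

*(i) If $m$ is a conjunction of at most $d$ literals and $m'$ is a conjunction of some of them, then $0\le L(m)\le L(m')$.*

*(ii) If $\deg h\le e\le d$ and $L(h^2)=0$, then $L(hP)=0$ whenever $\deg P\le 2d-e$.*

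*Proof.* For (i), every conjunction is its own square, and $m'-m$ is a sum of conjunctions of at most $d$ literals.

For (ii), the Cauchy–Schwarz inequality gives the claim when $\deg P\le d$. Hence $L((hm_1)^2)=L(h\cdot hm_1)=0$ for each monomial $m_1$ of degree at most $d-e$. A second application gives $L(hm_1m_2)=0$ for each monomial $m_2$ of degree at most $d$. □

In particular, all weights are nonnegative.

## 2 Clause Weights as Certificates of Infeasibility

**Definition 2.1.** A *certificate of level $d$* for $F$ is a vector $\rho\in\mathbb R^F_{\ge0}$ such that

$$L\Big(\sum_{C\in F}\rho(C)v_C-1\Big)\ge0$$

for every $L$ of level $d$. Its *energy* is $\mathcal E(\rho)=\sum_C4^{-|C|}\rho(C)^2$.

The next lemma is the standard duality for least-norm points. Compare [4, Corollary 2.1] and the theory of discrete modulus [1].

**Lemma 2.1.** *Level $d$ refutes $F$ if and only if $F$ has a certificate of level $d$. In that case, $w_d/\|r^*\|^2$ is the unique certificate of least energy.*

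*Proof.* If $r^*\neq0$, then (1) says that $w_d/\|r^*\|^2$ is a certificate. Its energy is $\|r^*\|^{-2}$. Conversely, applying any certificate $\rho$ to an optimal $L$ gives

$$1\le\sum_C2^{-|C|}\rho(C)r^*_C\le\mathcal E(\rho)^{1/2}\|r^*\|.$$

Thus $r^*\ne0$ and $\mathcal E(\rho)\ge\|r^*\|^{-2}$. Uniqueness holds because the certificates form a convex set and $\mathcal E$ is strictly convex. □

We use the following theorem of Sakaue, Takeda, Kim and Ito [19], which extends the result of Fawzi, Saunderson and Parrilo [6] for quadratic forms.

**Theorem 2.1** ([19]). *A polynomial of degree at most $k$ that is nonnegative on $\{0,1\}^n$ agrees there with a sum of squares of polynomials of degree at most $\lceil(n+k-1)/2\rceil$.*

**Corollary 2.1.** *If $F$ is a $k$-CNF formula on $n\ge k$ variables and $d\ge\lceil(n+k-1)/2\rceil$, then $w_d=w_n$.*

*Proof.* Let $L$ have level $d$. Suppose that $r(L)$ is outside the convex hull of the residual vectors of the assignments. A separating hyperplane then gives a nonnegative polynomial $f$ of degree at most $k$ with $L(f)<0$, contrary to Theorem 2.1. So levels $d$ and $n$ have the same set of residual vectors. □

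## 3 The Knapsack Functional

Let $s\ge1$, $N=2s+1$ and $\sigma_s=x_1+\dots+x_N$. Let $H_s$ consist of the $2s(2s+1)$ clauses

$$x_i\vee x_j,\qquad\bar x_i\vee\bar x_j,\qquad 1\le i<j\le N.$$

Counting false clauses gives

$$\sum_{D\in H_s}v_D=\binom{\sigma_s}2+\binom{N-\sigma_s}2=\Big(\sigma_s-\frac N2\Big)^2+s^2-\frac14. \tag{2}$$

Hence every assignment falsifies at least $s^2$ clauses. Under the uniform distribution on the assignments with $\sigma_s\in\{s,s+1\}$, each clause is false with probability $s^2/|H_s|$.

Define a linear functional $\mu_s$ on all polynomials in $x_1,\dots,x_N$ by

$$\mu_s\Big(\prod_{i\in I}x_i\Big)=\prod_{j=0}^{|I|-1}\frac{N/2-j}{N-j}.$$

For every $D\in H_s$, we have

$$\mu_s(v_D)=\frac{2s-1}{8s}=\frac{s^2-1/4}{|H_s|}\ge\frac18. \tag{3}$$

**Theorem 3.1** (Grigoriev [7], Laurent [15]; see also [17]). *If $\deg P\le s$, then $\mu_s(P^2)\ge0$.*

**Example 3.1.** By (2), (3) and Theorem 3.1, every clause of $H_s$ has weight $(4s-2)/s$ at the levels $2\le d\le s$. By Corollary 2.1, every clause has weight $8s/(2s+1)$ at the higher levels. The values are inexact up to level $s$, but the ranking never changes.

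We also need to know how negative $\mu_s$ can be above level $s$. Let $\mathbb E$ be the expectation under the uniform distribution, and let $\|P\|_2^2=\mathbb E(P^2)$. Write $P=P^{\rm lo}+P^{\rm hi}$, where $P^{\rm hi}$ collects the terms with $|I|>s$ in the expansion of $P$ in the orthonormal basis $\chi_I$.

**Lemma 3.1.** *For every polynomial $P$ in $x_1,\dots,x_N$ and every $0<\gamma\le1$,*

$$(\mu_s+\gamma\mathbb E)(P^2)\ge-\frac{2N^2}\gamma\,\|P^{\rm hi}\|_2^2 .$$

*Proof.* We first bound the density of $\mu_s$ by interpolation, as in [16]. The average of a polynomial $Q$ over the assignments with $\sigma_s=j$ is a polynomial in $j$ of degree at most $N$. Its value at $j=N/2$ is $\mu_s(Q)$. Lagrange interpolation therefore gives $\mu_s(Q)=\mathbb E(\phi(\sigma_s)Q)$, where

$$|\phi(j)|=\frac{2^N}{\binom Nj}\prod_{\substack{0\le i\le N\\ i\ne j}}\frac{|N/2-i|}{|j-i|}\le\frac{2^{N+1}}{N!}\prod_{i=0}^N|N/2-i|=\frac{1\cdot3\cdots N}{2\cdot4\cdots(N-1)}\le N.$$

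Put $\alpha=\|P^{\rm lo}\|_2$ and $\beta=\|P^{\rm hi}\|_2$. By Theorem 3.1 and the Cauchy–Schwarz inequality,

$$(\mu_s+\gamma\mathbb E)(P^2)\ge\gamma\alpha^2-2N\alpha\beta-N\beta^2\ge-(N^2/\gamma+N)\beta^2.$$

The result follows because $N\le N^2/\gamma$. □

## 4 Minimal Unsatisfiable Chains

The SLS objective fixes the cost of a clause in terms of its length. This section shows how to rescale these costs using few new variables and short clauses. The idea is that of connecting resistors in series.

For $q\ge3$, a *chain* is the formula with the $q$ clauses

$$t_1,\quad\bar t_1\vee t_2,\quad\dots,\quad\bar t_{q-2}\vee t_{q-1},\quad\bar t_{q-1}.$$

For formulas on disjoint sets of variables, write $G\vee G'=\{C\vee C':C\in G,\ C'\in G'\}$. Let $\mathcal T_j$ be obtained by applying this operation to $j$ disjoint chains. It has $j(q-1)$ variables and $q^j$ clauses, and its longest clauses have length $2j$.

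**Lemma 4.1.** *The formula $\mathcal T_j$ has the following properties.*

*(i) Each clause has a* critical assignment*, which falsifies that clause and no other.*

*(ii) The polynomial $\sum_{T\in\mathcal T_j}v_T-1$ is a sum of conjunctions of at most $2j$ literals.*

*(iii) The number $R_j=\sum_{T\in\mathcal T_j}4^{-|T|}$ equals $((q+6)/16)^j$.*

*Proof.* For a single chain, the assignments $(1,\dots,1,0,\dots,0)$ are critical. Moreover, $\sum_Tv_T=1+\sum_{i=1}^{q-2}\bar t_it_{i+1}$ and $\sum_T4^{-|T|}=\frac24+\frac{q-2}{16}$. The statements follow by taking products over the $j$ chains. □

**Lemma 4.2.** *Let $G$ be the disjoint union of $G_0,G_1,G_2$, and let*

$$F=G_0\cup(G_1\vee\mathcal T_{j_1})\cup(G_2\vee\mathcal T_{j_2}),$$

*where $\mathcal T_{j_1}$ and $\mathcal T_{j_2}$ use disjoint sets of new variables. Suppose that the clauses of $F$ have length at most $d$ and that $G$ has a certificate of level $d$. Then level $d$ refutes $F$.*

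*Moreover, let $\mathcal E_i(\rho)=\sum_{C\in G_i}4^{-|C|}\rho(C)^2$. Among the certificates of level $d$ for $G$, some $\rho$ minimizes*

$$\Phi(\rho)=\mathcal E_0(\rho)+R_{j_1}\mathcal E_1(\rho)+R_{j_2}\mathcal E_2(\rho).$$

*Up to a common positive factor, $\rho(C)$ is the weight at level $d$ of every clause of $F$ arising from $C$.*

*Proof.* Given a certificate $\rho$ for $G$, assign the value $\rho(C)$ to every clause arising from $C$. Lemmas 1.1(i) and 4.1(ii) give $\sum_TL(v_Cv_T)\ge L(v_C)$. Hence this lifted vector is a certificate for $F$, and its energy is $\Phi(\rho)$.

Conversely, let $\tau$ be a certificate for $F$. Put $\rho=\tau$ on $G_0$, and

$$\rho(C)=\sum_{T\in\mathcal T_{j_i}}\frac{4^{-|T|}}{R_{j_i}}\,\tau(C\vee T)\qquad\text{for } C\in G_i,\ i=1,2.$$

Extend a pseudo-expectation for $G$ by choosing, independently for $i=1,2$, a critical assignment of $T\in\mathcal T_{j_i}$ with probability $4^{-|T|}/R_{j_i}$. Applying $\tau$ to such extensions shows that $\rho$ is a certificate for $G$. By convexity, $\Phi(\rho)\le\mathcal E(\tau)$.

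Now take $\tau$ of least energy. Then $\rho$ minimizes $\Phi$, and its lift has least energy. Lemma 2.1 completes the proof. □

## 5 Truncated Weights and Minimal Unsatisfiable Subformulas

The idea of the main construction is as follows. We place the formulas $H_s$ inside a subcube of codimension $2g$. Restricting a sum of squares to this subcube normally costs $2g$ levels. We add clauses, lying in no MUS, that reduce the cost to $g$ levels, but only when they receive large coefficients. At each level there is a value of $s$ for which this saving improves the bound in (2) from $s^2-\frac14$ to $s^2$. Chains make this small improvement worth the large coefficients.

### 5.1 Construction of the Formulas

**Definition 5.1.** The *switch* of length $\ell\ge1$ has variables $u_j,u_j'$ for $0\le j\le\ell$. Its *heads* are $u_0$ and $u_0'$. Its clauses are the *last clause* $\bar u_\ell\vee\bar u'_\ell$ and, for each $1\le j\le\ell$, the eight clauses of length four that express

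$$u_j\oplus u_j'=u_{j-1}\wedge u'_{j-1}. \tag{4}$$

Any values of the heads extend to a satisfying assignment of the switch: set $u_1=u_0u_0'$ and set the remaining variables to zero.

Fix $0<\varepsilon<1$, $a>0$ and an integer $c>1/\varepsilon$. For a large integer $q$, put

$$g=2c+1,\qquad M=q^c,\qquad\ell=\lceil(a+13)\log_2M\rceil.$$

Throughout this section, implied constants depend only on $a$ and $c$.

On disjoint sets of variables, take:

- the variables $x_1,\dots,x_{2M+1}$, on which $H_1,\dots,H_M$ are defined;
- a copy of $\mathcal T_c$, with clauses $S_1,\dots,S_M$;
- $g$ switches of length $\ell$, with last clauses $C_1^*,\dots,C_g^*$.

Let $B_0$ be the disjunction of the $2g$ heads. Define $G=G_0\cup G_1\cup G_2$ as follows:

- $G_0$ consists of the clauses of the switches;
- $G_1=\{B_0\vee S_s\vee D:1\le s\le M,\ D\in H_s\}$;
- $G_2$ consists of the $4^g-1$ clauses of length $2g$ on the heads other than $B_0$.

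Note that $v_{B_0}+\sum_{B\in G_2}v_B=1$.

### 5.2 Technical lemmas

The first lemma uses the switches to build a certificate.

**Lemma 5.1.** *Let $10g\le d\le M+2g$ and $s^*=d-2g$. Put $\Lambda=7M(1+9\ell2^\ell)^{2g}$ and*

$$\rho'_s=\begin{cases}1/s^2&\text{if } s\le s^*,\\ 1/(s^2-\frac14)&\text{if } s>s^*.\end{cases}$$

*Let $\rho'$ equal $\Lambda$ on $G_0$, $\rho'_s$ on each clause $B_0\vee S_s\vee D$, and $1$ on $G_2$. Then $\rho'$ is a certificate of level $d$ for $G$.*

*Proof.* Let $L$ have level $d$, and put $f_s=\rho_s'\sum_{D\in H_s}v_D-1$ and $f=\sum_{s\le s^*}v_{S_s}f_s$. Then

$$\sum_C\rho'(C)v_C-1=v_{B_0}\Big(\sum_sv_{S_s}-1\Big)+\sum_{s>s^*}v_{B_0}v_{S_s}f_s+\Big(v_{B_0}f+\Lambda\sum_{C\in G_0}v_C\Big). \tag{5}$$

By Lemma 4.1(ii), $L$ is nonnegative on the first term. For $s>s^*$, identity (2) shows that $f_s$ is the square of an affine function, so $L$ is nonnegative on the second term. It remains to treat the third.

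For one switch, let $\kappa_j=u_ju_j'$ and $h_j=u_j+u_j'-2\kappa_j-\kappa_{j-1}$. The function $h_j$ is the difference of the two sides of (4). It is therefore a signed sum of the conjunctions $v_C$ of the corresponding eight clauses. Telescoping gives

$$p:=1-u_0-u_0'+\sum_{j=1}^\ell(-2)^{j-1}(u_j+u_j')=\bar u_0\bar u_0'+\sum_{j=1}^\ell(-2)^{j-1}h_j-(-2)^\ell\kappa_\ell.$$

Thus the affine function $p$ equals $\bar u_0\bar u_0'+\sum_C\theta_Cv_C$, where $C$ runs over the $8\ell+1$ clauses of the switch and $|\theta_C|\le2^\ell$.

Let $P$ be the product of these affine functions over the $g$ switches. For $s\le s^*$, the quadratic $f_s$ is nonnegative on the cube. By Theorem 2.1, it is a sum of squares of polynomials of degree at most $s+1$. Hence $P^2f$ is a sum of squares of polynomials of degree at most $g+2c+s^*+1=d$, and $L(P^2f)\ge0$.

Expand $P^2-v_{B_0}$ using the second expression for each factor $p$. The result is a combination of conjunctions of at most $8g$ literals, each having a factor $v_C$ with $C\in G_0$. The absolute values of its coefficients sum to at most $(1+9\ell2^\ell)^{2g}$. Similarly, $f$ is a combination of conjunctions of at most $2c+2$ literals whose coefficients have absolute sum at most $7M$. Since $8g+2c+2\le d$, Lemma 1.1(i) gives

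$$L\big((P^2-v_{B_0})f\big)\le\Lambda\sum_{C\in G_0}L(v_C).$$

So the value of $L$ on the third term of (5) is at least $L(P^2f)\ge0$. □

The next two lemmas show that the large coefficients cannot be avoided.

**Lemma 5.2.** *There are a set $Z$ of assignments to the switch variables and real numbers $\lambda_z$, $z\in Z$, with the following properties.*

*(i) $Q(0)=\sum_{z\in Z}\lambda_zQ(z)$ for every polynomial $Q$ of degree at most $2g-1$.*

*(ii) Each $z\in Z$ satisfies $B_0$, and satisfies $G_0$ except possibly for last clauses.*

*(iii) $\sum_z|\lambda_z|\le6^g$, and the assignments that falsify a last clause contribute at most $g6^g2^{-\ell}$ to this sum.*

*Proof.* First consider one switch, and describe an assignment by its set of true variables. Let $Q$ be affine, and define:

- $A_0$ as the average of $Q$ at $\{u_0,u_0',u_1\}$ and $\{u_0,u_0',u_1'\}$;
- $A_j$, for $1\le j<\ell$, as its average at $\{u_0,u_j,u_j',u_{j+1}\}$ and $\{u_0,u_j,u_j',u_{j+1}'\}$;
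- $A_\ell$ as its value at $z^*=\{u_0,u_\ell,u_\ell'\}$.

Let $\alpha_j$ be the sum of the coefficients of $u_j$ and $u_j'$ in $Q$, and put $\alpha_{\ell+1}=0$. Then

$$Q(\{u_0\})+Q(\{u_0'\})-A_0=Q(\emptyset)-\tfrac12\alpha_1,$$

and $A_j-Q(\{u_0\})=\alpha_j+\tfrac12\alpha_{j+1}$ for $1\le j\le\ell$. Eliminating the $\alpha_j$ gives

$$Q(\emptyset)=Q(\{u_0\})+Q(\{u_0'\})-A_0+\sum_{j=1}^\ell\frac{(-1)^{j-1}}{2^j}\big(A_j-Q(\{u_0\})\big). \tag{6}$$

Every assignment on the right has a true head and satisfies all the equations (4). Only $z^*$ falsifies the last clause, and its coefficient is $\pm2^{-\ell}$. The absolute values of the coefficients on the right sum to at most 5.

Let $\nu$ be the signed measure given by the left side of (6) minus the right side. It annihilates affine functions, has total variation at most 6, and has mass 1 at the zero assignment. A monomial of degree at most $2g-1$ has degree at most one in some switch, so the product of $g$ copies of $\nu$ annihilates it. Let $Z$ be the support of this product without the zero assignment, and let $-\lambda_z$ be its mass at $z$. All three properties follow. □

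**Lemma 5.3.** *Let $\rho$ be a certificate of level $d\ge10g$ for $G$. Let $\bar\rho_s$ be its mean over the clauses $B_0\vee S_s\vee D$ with $D\in H_s$, and put*

$$\delta=\max_{B\in G_2}\rho(B)-1,\qquad\Gamma=\max_i\rho(C_i^*).$$

*(i) We have $\rho(B)\ge1$ for all $B\in G_2$, and $\bar\rho_s\ge1/s^2$ for all $s$.*

*(ii) For $d-2g\le s\le M$,*

$$\big(s^2-\tfrac14\big)\bar\rho_s\ge1-O\big(M^{-5}+M^7\delta+M^72^{-\ell}\Gamma\big).$$

*Proof.* (i) Choose the heads to falsify $B$, and extend them to satisfy $G_0$. Then $B$ is the only false clause of $G$, so $\rho(B)\ge1$.

For the rest of the proof, fix a critical assignment of $S_s$ and set $x_i=0$ for $i>2s+1$. When all switch variables are zero, only the clauses $B_0\vee S_s\vee D$ with $D\in H_s$ can be false. Averaging over the assignments with $\sigma_s\in\{s,s+1\}$ gives $s^2\bar\rho_s\ge1$.

(ii) Put $\gamma=M^{-5}$ and $\beta=2(2M+1)^2/\gamma=O(M^7)$. For a polynomial $Q(z,x)$ in the switch variables and $x_1,\dots,x_{2s+1}$, define

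$$L(Q)=(\mu_s+\gamma\mathbb E)\big(Q(0,\cdot)\big)+6^g\beta\sum_{z\in Z}|\lambda_z|\,\mathbb E\big(Q(z,\cdot)\big).$$

We claim that $L(P^2)\ge0$ when $\deg P\le d$. For $|I|>s$, the coefficient of $\chi_I(x)$ in $P$ is a polynomial in $z$ of degree at most $d-s-1\le2g-1$. Lemma 5.2 and the Cauchy–Schwarz inequality give

$$\|P(0,\cdot)^{\rm hi}\|_2^2=\Big\|\sum_z\lambda_zP(z,\cdot)^{\rm hi}\Big\|_2^2\le6^g\sum_z|\lambda_z|\,\|P(z,\cdot)\|_2^2.$$

The claim now follows from Lemma 3.1. Thus $L/L(1)$ is a pseudo-expectation of level $d$, and

$$L\Big(\sum_C\rho(C)v_C-1\Big)\ge0. \tag{7}$$

By (3) and $\mathbb E(v_D)=\frac14$, the zero assignment contributes at most

$$(1+2\gamma)\big(s^2-\tfrac14\big)\bar\rho_s-1$$

to the left side of (7). At each $z\in Z$, all of $G_1$ is satisfied and exactly one clause of $G_2$ is false. The polynomial in (7) is then at most $\delta$, or at most $\delta+g\Gamma$ if $z$ falsifies a last clause. By Lemma 5.2(iii), these assignments contribute $O(\beta\delta+\beta2^{-\ell}\Gamma)$ in total. Substituting the two estimates in (7) proves (ii). □

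### 5.3 Clause Weights at Intermediate Levels

**Theorem 5.1.** *For all $0<\varepsilon<1$ and $a>0$ there is an integer $k$ such that, for infinitely many $n$, some unsatisfiable $k$-CNF formula $F$ on $n$ variables has the following properties.*

*(i) $F$ has necessary clauses, and it has a clause $C^*$ that lies in no MUS.*

*(ii) Every level $d$ with $k\le d\le n/2-n^\varepsilon$ refutes $F$. At each such level, $w_d(C^*)>0$ and*

$$w_d(C^*)\ge n^a\,w_d(C)\qquad\text{for every clause } C \text{ that lies in an MUS of } F.$$

*Proof.* The number $\Lambda$ does not depend on $d$ and is bounded by a polynomial in $M$. Hence there is an integer $b=b(a,c)$ such that the certificates of Lemma 5.1 satisfy $\mathcal E_0(\rho')\le M^b$ for large $q$. Put

$$j_1=c(b+6),\qquad j_2=j_1+12c,\qquad k=10g+2j_2.$$

By Lemma 4.1(iii), for large $q$,

$$R_{j_1}\ge M^{b+5},\qquad R_{j_2}/R_{j_1}=\Omega(M^{12}). \tag{8}$$

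Let $F$ be obtained from $G$ as in Lemma 4.2, and let $C^*=C_1^*$. Then $F$ is a $k$-CNF formula on $n=2M+O(M^{1/c})$ variables. Since $1/c<\varepsilon$, we have $k\le n/2-n^\varepsilon\le M$ for large $q$. By Lemmas 5.1 and 4.2, every level $k\le d\le M$ refutes $F$. In particular, $F$ is unsatisfiable.

Every clause $B\vee T$ with $B\in G_2$ is necessary. Indeed, an assignment falsifying only $B$ in $G$, together with a critical assignment of $T$, falsifies only $B\vee T$ in $F$.

The switch variables other than the heads occur only in $G_0$, and they can always be chosen to satisfy $G_0$. An unsatisfiable subformula therefore stays unsatisfiable when its clauses from $G_0$ are deleted. So no clause of $G_0$ lies in an MUS, and (i) holds.

For (ii), fix $k\le d\le M$. Let $\rho$ be the minimizer from Lemma 4.2, and use the notation of Lemmas 5.1 and 5.3. Put

$$\omega_s=4^{-(2g+|S_s|+2)}|H_s|=\Theta(s^2).$$

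Then $\mathcal E_1(\rho')=\sum_s\omega_s(\rho_s')^2=O(\sum_ss^{-2})=O(1)$. By Lemma 5.3(i),

$$\mathcal E_2(\rho)-\mathcal E_2(\rho')\ge16^{-g}\delta\ge0.$$

Dividing the inequality $\Phi(\rho)\le\Phi(\rho')$ by $R_{j_1}$ and using (8), we obtain

$$\mathcal E_1(\rho)+\frac{R_{j_2}}{R_{j_1}}16^{-g}\delta\le\mathcal E_1(\rho')+M^{-5}. \tag{9}$$

Hence $\delta=O(M^{-12})$ and $\mathcal E_1(\rho)=O(1)$. The clauses of $G$ have bounded length, so

$$\rho(C)=O(1)\qquad\text{for all } C\in G_1\cup G_2. \tag{10}$$

Suppose that $\Gamma\le M^{a+1}$. By the choice of $\ell$, the error term in Lemma 5.3(ii) is then $O(M^{-5})$. That lemma gives

$$\bar\rho_s\ge\frac1{s^2}\quad\text{for } s<s^*,\qquad\bar\rho_s\ge\frac{1-O(M^{-5})}{s^2-1/4}\quad\text{for } s\ge s^*.$$

Up to the factor $1-O(M^{-5})$, these bounds equal $\rho_s'$ except at $s=s^*$. At this value of $s$,

$$\Delta:=\omega_{s}\Big(\frac1{(s^2-1/4)^2}-\frac1{s^4}\Big)\ge\frac{\omega_s}{2s^6}=\Omega(M^{-4}).$$

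By convexity,

$$\mathcal E_1(\rho)\ge\sum_s\omega_s\bar\rho_s^{\,2}\ge\big(1-O(M^{-5})\big)\big(\mathcal E_1(\rho')+\Delta\big)\ge\mathcal E_1(\rho')+\Omega(M^{-4}).$$

This contradicts (9) for large $q$, uniformly in $d$. Therefore $\Gamma>M^{a+1}$.

Permuting the switches is a symmetry of $F$, so all last clauses have the same weight and $\rho(C^*)=\Gamma$. Every clause in an MUS arises from $G_1\cup G_2$. By (10) and Lemma 4.2, $C^*$ outweighs each such clause by a factor $\Omega(M^{a+1})$. This factor exceeds $n^a$ for large $q$. □

## 6 Application to 2-CNF Formulas

The constant $k$ in Theorem 5.1 is large. For (P3) alone, clauses of length two suffice, and the level can be taken within an additive constant of the bound in Corollary 2.1. Here the formula depends on the level. The clauses that receive a spurious weight are blocked in the sense of Kullmann [11].

**Theorem 6.1.** *For every $d\ge9$ there is a 2-CNF formula on $2d+19$ variables that is refuted at level 2 and in which a clause lying in no MUS has positive weight at level $d$.*

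*Proof.* Let $N=2d+1$, $\sigma=\sigma_d$ and $p=(2d-1)/(8d)$. Choose nine disjoint pairs of variables of $H_d$. For each pair $(x,x')$, introduce new variables $y,y'$ and replace the clause $x\vee x'$ by

$$x\vee y,\qquad\bar y\vee x',\qquad x\vee y',\qquad\bar y'\vee x'. \tag{11}$$

Call the resulting formula $U$. Let $E$ consist of the nine clauses $\bar x\vee\bar y$, and let $F=U\cup E$. This formula has $N+18=2d+19$ variables.

If an assignment falsifies $\bar x\vee\bar y$, then changing $y$ to 0 satisfies this clause and falsifies no other. Hence no clause of $E$ lies in an MUS. If all residuals vanished at level 2, then $\sum_{D\in H_d}L(v_D)\le9$, contrary to (2). So level 2 refutes $F$.

*The optimal solutions for $U$.* Let $L$ have level $d$. For an unchanged clause $D\in H_d$, put $\pi_D=L(v_D)$. For a replaced clause, let $\pi_D$ be half the sum of $L(v_C)$ over its four clauses (11). The identity

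$$\bar x\bar y+y\bar x'=\bar x\bar x'+\bar x\bar yx'+xy\bar x' \tag{12}$$

and its analogue for $y'$ show that $\pi_D\ge L(v_D)$. By (2), $\sum_D\pi_D\ge|H_d|\,p$. Writing $r_U$ for the residual vector on $U$, two applications of the Cauchy–Schwarz inequality give

$$\|r_U(L)\|^2\ge16\sum_D\pi_D^2\ge16|H_d|\,p^2. \tag{13}$$

If equality holds, then every $\pi_D$ equals both $p$ and $L(v_D)$, and the four clauses (11) have equal residuals. By (2) and (12), we then have, for each of the nine pairs,

$$L\big((\sigma-N/2)^2\big)=0,\qquad L(\bar x\bar y)=p/2,\qquad L(\bar x\bar yx')=0. \tag{14}$$

Equality in (13) is attained. To see this, extend $\mu_d$ once by setting $y=y'=\bar x$ for all pairs and once by setting $y=y'=x'$. The average $L^0$ of the two extensions has level $d$. It gives $v_C$ the value $p$ for unchanged clauses and $p/2$ for the clauses (11).

*The weights of $E$.* Suppose that all clauses of $E$ have weight zero, and let $L$ be optimal for $F$. Since $r^*$ vanishes on $E$, inequality (1) gives

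$$\|r^*\|^2\le\langle r^*,r(L^0)\rangle\le\|r^*\|\,\|r_U(L^0)\|.$$

Thus $L$ attains equality in (13) and satisfies (14). It also satisfies $L(xy)=0$ for each pair.

For the $i$th pair, put $e_i=1-x-y$ and $m_i=\bar x\bar y\bar x'$. Then $L(m_i)=p/2$ and

$$e_i^2=m_i+\bar x\bar yx'+xy. \tag{15}$$

Fix $i\ne j$. Let $A$ be a set of $d-2$ variables of $H_d$ outside these two pairs, and let $\bar x_A$ be the product of their negations. The polynomial $e_ie_j\bar x_A$ has degree $d$. The last two terms of (15) are conjunctions on which $L$ vanishes. Since $d+1\le2d-3$, Lemma 1.1(ii) gives

$$0\le L\big((e_ie_j\bar x_A)^2\big)=L(m_im_j\bar x_A).$$

We sum over $A$. When $m_im_j=1$, exactly $N-4-\sigma$ of the other $N-4$ variables of $H_d$ are zero. Applying Lemma 1.1(ii) to $h=\sigma-N/2$, with $d+3\le2d-1$, yields

$$0\le L\left(m_im_j\binom{N-4-\sigma}{d-2}\right)=L(m_im_j)\binom{d-7/2}{d-2}.$$

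The numerator of the last binomial coefficient is $(d-\frac72)(d-\frac92)\cdots\frac12\cdot(-\frac12)$, which is negative. Hence $L(m_im_j)\le0$ for all $i\ne j$. It follows that

$$0\le L\Big(\big(1-\sum_{i=1}^9m_i\big)^2\Big)\le1-\frac{9p}2=\frac{9-2d}{16d}<0,$$

a contradiction. So some clause of $E$ has positive weight. □

**Corollary 6.1.** *Fix $k\ge2$. Let $d_k(n)$ be the least level $d\ge\max\{k,9\}$ at which (P3) holds for all unsatisfiable $k$-CNF formulas with at most $n$ variables. For large $n$,*

$$\frac n2-9\le d_k(n)\le\Big\lceil\frac{n+k-1}2\Big\rceil.$$

*On $n$ variables, the matrices of this level have order $(\frac12+o(1))2^n$.*

*Proof.* The lower bound is Theorem 6.1. The upper bound follows from Corollary 2.1 and [4, Theorem 5.3]. Finally, $\sum_{i\le d}\binom ni=(\frac12+o(1))2^n$ whenever $|d-n/2|=o(\sqrt n)$. □

Taking $\varepsilon<\frac12$ in Theorem 5.1 shows in the same way that, for a sufficiently large constant clause length, (P1) can fail with matrices of order $(\frac12-o(1))2^n$.

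## 7 Conclusion and Future Research

For formulas of bounded clause length, about half of the $2^n$ rows in the SLS problem of [4] can be discarded without changing any weight. We showed that substantially lower Lasserre levels do not preserve the meaning of the weights, even when they refute the formula. A clause in no MUS can have positive weight at level $n/2-O(1)$ in a 2-CNF formula. With a larger constant clause length, such a clause can dominate all necessary clauses at every level from a constant to $n/2-n^\varepsilon$.

Three questions remain open. The first is the level needed for (P2), which our examples do not address because they are not minimal unsatisfiable. The second is the smallest clause length for which (P1) can fail near level $n/2$. The third is whether smaller matrices preserve the ranking when their rows are chosen according to the formula. Our bounds concern truncation by degree only.
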